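# A Short Proof That Designed Inputs Overwhelm Transformer Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stambler, Nezhadi and Coudron (2025) gave an algorithm that certifies that a fixed string "overwhelms" a one-layer transformer: the predicted token does not depend on a block of free tokens in the input. We prove its correctness with a single estimate. Each fixed position receives a guaranteed amount of attention, whatever the free tokens are. Subtracting these amounts leaves nonnegative weights with a known sum, which places all logit vectors in one explicit ball. The argument shows that one of the two terms in the original bound can be deleted, and the remaining bound is attained. We also treat permuted free strings, and we correct the handling of multiple heads and of shorter free strings.

## 1 Introduction

A guarantee about a trained transformer usually has to cover far more inputs than can be tested. Stambler, Nezhadi and Coudron [9] obtain such a guarantee for the following property.

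**Definition 1.1 (Overwhelming).** Let $s$ be a string of $n_{fix}$ tokens and let $q$ be a query token. The string $s$ *overwhelms* a model $\mathcal M$ *at length* $n_{free}$ if greedy decoding predicts the same token on all inputs $s+t+q$ with $|t|=n_{free}$.

Their algorithm computes a bound $W$ on how far the logits can move as $t$ varies. It accepts if $W$ is less than half the gap between the two largest logits on one sample. Their main theorem says that this test is sound.

**Theorem 1.2 (Formally restated in Theorem 4.3).** *If Algorithm 1 answers "Overwhelmed" on $(\mathcal M,s,q,n_{ctx})$, then $s$ overwhelms $\mathcal M$ at length $n_{ctx}-n_{fix}-1$.*

The original proof compares two arbitrary inputs. It bounds the softmax mass of the fixed and free positions from both sides, splits the difference of the outputs into these two blocks, and estimates each block separately. The fixed block is the delicate one, because its weights change through the softmax denominator. This raises a question:

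> *Must we track how the attention on the fixed tokens changes at all?*

We show that a lower bound on that attention is enough. Our proof looks at one input at a time, uses only an upper bound on the softmax denominator, and estimates all positions in one sum. The two-sided softmax lemma and the fixed-block estimate both disappear, and so does the term of $W$ that pays for the fixed block.

A second choice of center gives the other algorithmic theorem of [9].

**Theorem 1.3 (Formally restated in Theorem 5.1).** *If Algorithm 2 answers "Overwhelmed" for a string $x$, then $\mathcal M$ predicts the same token on $s+t+q$ for every permutation $t$ of $x$.*

**Scope.** The algorithm of [9] is written out for one head and one context length. We prove its theorem in that setting with the same $W$ and no added hypothesis. Two broader statements in [9] need correction, as the examples in Section 6 show.

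- After unembedding, the bounds for different heads must be added. Their maximum is not a valid bound. We prove the theorem for any number of heads, using the sum.
- The introductory definition in [9] allows $|t|\le n_{free}$, whereas the formal theorem fixes the length. One run does not certify shorter strings if shortening moves the query token. Corollary 4.4 gives two valid ways to cover them.

Sections 2 and 3 fix notation. Section 4 contains the algorithm and the whole proof of Theorem 1.2. Section 5 treats permutations, and Section 6 gives the examples. The secondary results are proved in the appendices.

### Related Work

Subtracting a common lower bound from a family of probability distributions is Doeblin's minorization argument for Markov chains [2, 7]. Our contribution is to apply it to the attention distributions produced by the different free strings. Rola [6] discusses Doeblin and Dobrushin bounds for a different family, the rows of an attention matrix.

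He et al. [3] and Petrov et al. [5] observe that extra tokens rescale the attention on the existing tokens by a common factor. Tzachristas et al. [10] use the resulting mixture identity to bound the error of dropping tokens, and Ruiz Williams [8] combines such a bound with a logit margin. These error bounds measure distance from the output on the retained tokens alone. In the notation of Section 4, they give radius $2\beta^+R$ and hence deviation at most $4\beta^+R$. This is too weak for Theorem 1.2, since $W\le3\beta^+R$ for one head. Our center gives radius $\beta^+R$.

The closest argument is the self-attention control theorem of Bhargava et al. [1]. Their criterion in effect compares the smallest possible contribution of the imposed tokens with the largest possible contribution of the controllable ones. Analogues of our center and radius are therefore present there, although they serve to exclude a given target rather than to bound the diameter of the set of outputs. Hahn [4] proves asymptotic bounds on the influence of one token in deeper soft-attention models. Our proofs use none of these results as a black box.

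## 2 Model

We work with the architecture of [9], in exact arithmetic and with at least two tokens in the vocabulary. Vectors are rows.

**Definition 2.1 (One-Layer Transformer).** The model is
$$
\mathrm{Unembed}\circ\big((\mathtt{Attn}+\mathrm{MLP})\circ\mathtt{LN}+\mathbb I\big)\circ\mathrm E .
$$
The embedding $\mathrm E$, the layer normalization $\mathtt{LN}$ and the MLP act on each position separately, and $\mathrm{Unembed}$ is a matrix. The map $\mathtt{Attn}$ concatenates $H$ softmax heads with query, key and value matrices $Q_h,K_h,V_h$. Rotary position encoding (RoPE) inserts a rotation $\Theta_{i,j}$ between the query at position $i$ and the key at position $j$.

Let $X=(X_1,\dots,X_{n_{ctx}})$ be a token string ending in $q$, and write $\mathcal M(X)$ for the logit vector at its last position. Put $\mathrm E_{\mathtt{LN}}[\tau]=\mathtt{LN}(\mathrm E[\tau])$, and let $U_h$ be the block of rows of $\mathrm{Unembed}$ that reads head $h$. A token $\tau$ at position $i$ has score and unembedded value
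$$
\ell^h_i(\tau)=\frac{\mathrm E_{\mathtt{LN}}[q]\,Q_h\,\Theta_{n_{ctx},i}\,K_h^T\,\mathrm E_{\mathtt{LN}}[\tau]^T}{\sqrt{d_{emb}/H}},
\qquad
v^h(\tau)=\mathrm E_{\mathtt{LN}}[\tau]\,V_hU_h .
$$
At the last position, Definition 2.1 reads
$$
\mathcal M(X)=c+\sum_{h=1}^H f^h(X),\qquad
f^h(X)=\sum_i p^h_i(X)\,v^h(X_i),\qquad
p^h_i(X)=\frac{e^{\ell^h_i(X_i)}}{\sum_j e^{\ell^h_j(X_j)}}. \tag{1}
$$
Here $c=\big(\mathrm E[q]+\mathrm{MLP}(\mathrm E_{\mathtt{LN}}[q])\big)\,\mathrm{Unembed}$ depends only on $q$. A causal mask hides nothing from the last position, so (1) holds with or without one. We omit $h$ when discussing a single head.

## 3 Worst-Case Deviation and the Logit Gap

The test compares two quantities, both taken from [9]. Throughout, $\|\cdot\|$ is the $\infty$-norm.

**Definition 3.1 (Worst-Case Deviation).** For a finite set $\mathcal X$ of inputs,
$$
\mathcal W(\mathcal M;\mathcal X)=\max_{X,Y\in\mathcal X}\|\mathcal M(X)-\mathcal M(Y)\| .
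$$

**Definition 3.2 (Peak-to-Peak Difference).** $\mathrm{PTP}(\mathcal M,X)$ is the largest coordinate of $\mathcal M(X)$ minus the second largest, and is $0$ in case of a tie. The *prediction* on $X$ is the index of the largest coordinate.

## 4 Input Restrictions and a Short Proof of Overwhelming

**Definition 4.1 (Designed Space).** Let $n_{ctx}=n_{fix}+n_{free}+1$ and $\mathbb O_{des}=\{s+t+q:|t|=n_{free}\}$. The *fixed positions* form the set $F=\{1,\dots,n_{fix}\}\cup\{n_{ctx}\}$. The remaining positions are *free* and form the set $J$.

### 4.1 Algorithm for Certifying Overwhelming

**Definition 4.2 (Constants of a Head).** For $i\in F$, the token $X_i$ is the same for all $X\in\mathbb O_{des}$, and hence so is $a_i=e^{\ell_i(X_i)}$. With $\tau$ ranging over the vocabulary, set
$$
A=\sum_{i\in F}a_i,\qquad
B^+=\sum_{j\in J}\max_\tau e^{\ell_j(\tau)},\qquad
B^-=\sum_{j\in J}\min_\tau e^{\ell_j(\tau)},
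$$
$$
\beta^\pm=\frac{B^\pm}{A+B^\pm},\qquad
R=\max_\tau\|v(\tau)\|,\qquad
R_{fix}=\max_{i\in F}\|v(X_i)\| .
$$

In the notation of [9], $\beta^+=\beta^{\max}_{free}$ and $\beta^+-\beta^-=\beta^{\max}_{fix}-\beta^{\min}_{fix}$. The numbers $R$ and $R_{fix}$ are the two $F_\infty$-norms in their attention bound.

> **Algorithm 1** (from [9], summed over heads)
>
> **Input:** $\mathcal M$, $s$, $q$, $n_{ctx}$.
>
> 1. For each head $h$, compute its constants and $W_h=(\beta^+-\beta^-)R_{fix}+2\beta^+R$.
> 2. Set $W=\sum_hW_h$ and choose any $X\in\mathbb O_{des}$.
> 3. Answer "Overwhelmed" if $W<\mathrm{PTP}(\mathcal M,X)/2$, and "Inconclusive" otherwise.

**Theorem 4.3 (Input Restriction).** *The number $W$ computed by Algorithm 1 satisfies*
$$
\mathcal W(\mathcal M;\mathbb O_{des})\ \le\ 2\sum_h\beta_h^+R_h\ \le\ W. \tag{2}
$$
*If $\mathcal W(\mathcal M;\mathbb O_{des})<\mathrm{PTP}(\mathcal M,X)/2$ for some $X\in\mathbb O_{des}$, then the prediction is constant on $\mathbb O_{des}$. In particular, it is constant whenever the algorithm answers "Overwhelmed".*

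### 4.2 Proof of Theorem 4.3 (Algorithm Correctness)

Fix a head. Put $m_i=a_i/(A+B^+)$ for $i\in F$ and $m_i=0$ for $i\in J$. For every $X\in\mathbb O_{des}$, the softmax denominator is at most $A+B^+$. Thus
$$
p_i(X)-m_i\ge0\quad\text{for all }i,
\qquad
\sum_i\big(p_i(X)-m_i\big)=1-\frac{A}{A+B^+}=\beta^+ .
$$
The vector $z=\sum_im_i\,v(X_i)$ involves only fixed positions, so it does not depend on $X$. By the triangle inequality,
$$
\|f(X)-z\|=\Big\|\sum_i\big(p_i(X)-m_i\big)\,v(X_i)\Big\|\le\beta^+R. \tag{3}
$$
Summing over the heads in (1), every $\mathcal M(X)$ lies in the ball with center $c+\sum_hz^h$ and radius $\sum_h\beta_h^+R_h$. This proves the first inequality in (2). The second holds because $\beta^+\ge\beta^-$.

The last step is the usual margin argument, as in [9]. Let $k$ be the prediction on the given $X$. For every $Y\in\mathbb O_{des}$ and $j\ne k$,
$$
\mathcal M(Y)_k-\mathcal M(Y)_j\ \ge\ \mathrm{PTP}(\mathcal M,X)-2\,\mathcal W(\mathcal M;\mathbb O_{des})\ >\ 0 .
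$$
So $k$ is also the prediction on $Y$. ∎

By (2), the algorithm remains sound with $W_h=2\beta^+R$. It need not compute $B^-$, $\beta^-$ or $R_{fix}$.

### 4.3 Shorter Free Strings

**Corollary 4.4 (All Lengths up to $n_{free}$).**

1. *Suppose shorter free strings are presented by masking the unused positions, so that $q$ stays at position $n_{ctx}$. Then one answer "Overwhelmed" certifies a common prediction for all $|t|\le n_{free}$. The same holds without masking if the model has no position encoding.*
2. *Suppose instead that $q$ directly follows $t$. Run Algorithm 1 once for each length $0,\dots,n_{free}$. If every run answers "Overwhelmed" and the sampled predictions agree, then the prediction is the same for all $|t|\le n_{free}$. For a fixed model, these runs take $O(n_{ctx}^2)$ operations in total.*

The cost in part 2 is within the $\widetilde O(n_{fix}^2+n_{free}^3)$ bound announced in [9]. The proof is in Appendix A.

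## 5 Overwhelming over a Permutation Class

Fix a string $x=(x_1,\dots,x_{n_{free}})$ and let $X=s+x+q$. Let $[X]$ be the set of inputs obtained from $X$ by permuting $x$.

> **Algorithm 2** (from [9], summed over heads)
>
> Run Algorithm 1 with the sample $X$ and two changes in each head.
>
> 1. Replace $R$ by $R_{free}=\max_r\|v(x_r)\|$.
> 2. Compute $B^\pm$ in either of the following ways.
>    - *Naive:* restrict $\tau$ in their definitions to the tokens of $x$.
>    - *Linear program:* take the maximum and the minimum of $\sum_{j\in J}\sum_r e^{\ell_j(x_r)}y_{jr}$ over doubly stochastic matrices $y$.

The pseudocode for these subroutines in [9] has misprints in the sums and the score scaling. We follow the description in its text and proofs.

**Theorem 5.1 (Input Restriction to a Permutation Class).** *The number $W$ computed by Algorithm 2 satisfies $\mathcal W(\mathcal M;[X])\le W$. If $\mathcal W(\mathcal M;[X])<\mathrm{PTP}(\mathcal M,X)/2$, and in particular if the algorithm answers "Overwhelmed", then the prediction is constant on $[X]$.*

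Here $R_{free}$ may be smaller than $R_{fix}$, so (3) does not apply with $R_{free}$ in place of $R$. Appendix B instead centers the ball at the midpoint of the possible fixed contributions. This gives radius $W_h/2$ for each head.

## 6 Evaluating on Two Explicit Models

The examples below show that (2) is sharp and that both corrections in Section 1 are necessary. The proofs above do not depend on them.

### 6.1 Setup

Take the vocabulary $\{+1,-1\}$, the dimension $d_{emb}=2H$, and $w=(1,-1,\dots,1,-1)$. Let $\mathrm E[\tau]=\tau w$. These rows have mean $0$ and variance $1$. With stabilizing constant $\epsilon$, gain $\sqrt{1+\epsilon}$ and bias $0$, layer normalization leaves them unchanged.

Set the MLP to zero. Let $V_h$ be $6$ times the projection onto the $h$-th pair of coordinates, and give $\mathrm{Unembed}$ the columns $w^T/(2H)$ and $-w^T/(2H)$. Choose $s=(-1)$, $q=+1$ and $n_{free}=1$. Then $R=R_{fix}=6/H$ in every head, and
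$$
\mathcal M(X)=(y,-y),\qquad y=1+\frac6H\sum_h\sum_ip_i^h(X)\,X_i .
$$
The prediction is the sign of $y$, and $\mathrm{PTP}(\mathcal M,X)/2=|y|$.

### 6.2 The Bounds for Different Heads Must Be Added

Let $Q_h=K_h=0$. Attention is then uniform, so $\beta^\pm=1/3$ and $W_h=4/H$. On the input $(-1,t,+1)$ we have $y=1+2t\in\{3,-1\}$. The deviation is $4$, so both inequalities in (2) are equalities for every $H$.

The prediction depends on $t$. Yet a test using $\max_hW_h=4/H$ would accept on the sample $t=+1$ when $H\ge2$, and on both samples when $H\ge5$.

A maximum over heads is valid *before* unembedding, where the heads occupy disjoint coordinates. It must then be multiplied by the $\infty$-operator norm of $\mathrm{Unembed}$, as the proof outline in [9] also suggests. That variant follows from (3) as well, with $\mathrm E_{\mathtt{LN}}[\tau]V_h$ in place of $v^h(\tau)$.

### 6.3 One Length Does Not Certify Shorter Lengths

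Let $H=1$, so that RoPE rotates the vector at position $i$ through the angle $i$. Let $Q$ be the identity, and let $K$ be $\kappa/\sqrt2$ times the rotation through $3/4-\pi/2$. On an input of length $n$, the scores are
$$
\ell_i(\tau)=-\kappa\,\tau\sin\!\big(n-i-\tfrac34\big).
$$
We let $\kappa\to\infty$ and use $0<\sin\frac14<\sin\frac34<\sin\frac54$.

On $(-1,t,+1)$ the scores are $\kappa\,(\sin\frac54,\,-t\sin\frac14,\,\sin\frac34)$. Attention concentrates on the first position, so $\beta^+\to0$, $W\to0$ and $y\to-5$ for both values of $t$. For large $\kappa$, the algorithm correctly certifies the prediction $-1$ at length one.

With the empty free string, the input is $(-1,+1)$ and the scores are $\kappa\,(\sin\frac14,\,\sin\frac34)$. Attention now concentrates on the query, so $y\to7$ and the prediction is $+1$.

## 7 Conclusion and Further Work

The overwhelming certificate is sound because all attention distributions of a head share a common part of mass $1-\beta^+$, supported on tokens that never change. Only the remaining mass can move the logits.

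The argument relies on the scores and values at the fixed positions being independent of the free string. In a second layer, the query vector itself depends on that string. Finding a useful common lower bound in that setting is a natural next step.

## Appendix A. Proof of Corollary 4.4

**Part 1.** A masked position contributes $0$ to the numerator and the denominator of the softmax. The denominator is therefore still at most $A+B^+$, and the $a_i$ are unchanged. The proof in Section 4.2 applies to the enlarged set of inputs, with the same center and radius. Without position encoding, deleting a free position has the same effect in (1) as masking it.

**Part 2.** Theorem 4.3 makes the prediction constant at each length, and the sampled predictions show that these constants agree.

For the cost, count arithmetic operations, comparisons and evaluations of elementary functions at unit cost. For a fixed model, Definition 4.2 and formula (1) take $O(1)$ operations per position. There are $n_{free}+1\le n_{ctx}$ runs, each with at most $n_{ctx}$ positions. ∎

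## Appendix B. Proof of Theorem 5.1

Fix a head and an input $Y\in[X]$, and let $B=\sum_{j\in J}e^{\ell_j(Y_j)}$. Then $B^-\le B\le B^+$. For the naive bounds this holds term by term. For the linear program it holds because $B$ is the value of the objective at a permutation matrix. Hence the free attention mass $\lambda=B/(A+B)$ lies in $[\beta^-,\beta^+]$.

Let $\mu=(\beta^++\beta^-)/2$ and $u=A^{-1}\sum_{i\in F}a_i\,v(X_i)$. Neither depends on $Y$, and $\|u\|\le R_{fix}$. The fixed positions contribute $Au/(A+B)=(1-\lambda)u$ to $f(Y)$, which is the rescaling identity of [3, 5]. Therefore
$$
\|f(Y)-(1-\mu)u\|
=\Big\|(\mu-\lambda)u+\sum_{j\in J}p_j(Y)\,v(Y_j)\Big\|
\le\frac{\beta^+-\beta^-}{2}R_{fix}+\beta^+R_{free}
=\frac{W_h}{2}.
$$
Summing over heads places every $\mathcal M(Y)$ in one ball of radius $W/2$, so $\mathcal W(\mathcal M;[X])\le W$. The margin argument of Section 4.2, with $[X]$ in place of $\mathbb O_{des}$, completes the proof. ∎
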